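\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{geometry}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newcommand{\x}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\sss}{\mathbf{s}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\I}{\mathcal{I}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Parameterized Barzilai-Borwein Method with Worst-Case Complexity $O(\kappa^{0.63}\log(\kappa/\varepsilon))$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu's parameterized Barzilai-Borwein (PBB) method uses a parameter $m_k\in[0,1]$ to select a step size between the two Barzilai-Borwein (BB) step sizes. It converges $R$-linearly on strictly convex quadratics, but the known worst-case bounds require at least order $\kappa$ iterations per digit, where $\kappa$ is the condition number. We show that this order is unavoidable for constant parameters and for Xu's adaptive parameter. We then give a deterministic rule for $m_k$ under which
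$\|\g_k\|\le(2\kappa)^{C}\exp(-c\,k/\kappa^{0.63})\|\g_0\|$
in every dimension and from every initial point, with absolute constants $c,C>0$. The rule uses no eigenvalue information and no extra gradients, and its step sizes never leave the BB interval. It can also be added as a safeguard to any other parameter rule. The proof follows a weighted integral of a concave envelope of the logarithms of the gradient components.
\end{abstract}

\section{Introduction}
We study the minimization problem
\begin{equation}\label{eq:problem}
\min_{\x\in\mathbb{R}^n} f(\x)=\tfrac12(\x-\x_*)^{\T}A(\x-\x_*),
\end{equation}
where $A$ is symmetric positive definite, with smallest eigenvalue $a$, largest eigenvalue $b$ and condition number $\kappa=b/a$. Writing $\g_k=\nabla f(\x_k)$, a gradient method takes the form
\begin{equation}\label{eq:iteration}
\x_{k+1}=\x_k-\alpha_k^{-1}\g_k,\qquad k\ge0.
\end{equation}
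Barzilai and Borwein \cite{BB} proposed the two choices
\begin{equation*}
\alpha_k^{BB1}=\frac{\sss_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\sss_{k-1}},\qquad
\alpha_k^{BB2}=\frac{\yy_{k-1}^{\T}\yy_{k-1}}{\sss_{k-1}^{\T}\yy_{k-1}},
\end{equation*}
with $\sss_{k-1}=\x_k-\x_{k-1}$ and $\yy_{k-1}=\g_k-\g_{k-1}$. We call $[\alpha_k^{BB1},\alpha_k^{BB2}]$ the \emph{BB interval}. Many later methods choose $\alpha_k$ in this interval. Zhou et al.\ \cite{ZGD} switch adaptively between its endpoints, Dai et al.\ \cite{DHL} take convex combinations of the two step sizes, and Li et al.\ \cite{LZX} use scaled total least squares. Xu \cite{Xu} introduced the parameterized BB (PBB) method, which sweeps the interval with a parameter $m_k\in[0,1]$. The main theorem of \cite{Xu} states that PBB converges $R$-linearly when $n=2$. It gives no rate, and general $n$ is discussed in a remark.

More is known from other work. Raydan \cite{Raydan} proved that the BB method converges for every $n$, and Dai and Liao \cite{DL} proved that the convergence is $R$-linear. This was extended to the whole BB interval in \cite{DHL}, and to Hilbert spaces, with arbitrary switching between the endpoints, by Azmi and Kunisch \cite{AK}. Li and Sun \cite{LS} obtained the convergence factor $1-1/\kappa$ for BB1, and Li and Huang \cite{LH} obtained it for a class of methods that contains PBB. Recently, Yang and Yuan \cite{YY} proved that the worst-case factor of BB1, of BB2 and of their variants with a fixed spectral weight is exactly $(\kappa-1)/(\kappa+1)$, the same as for steepest descent. Li et al.\ \cite{LJH} showed that BB1 fails to be superlinear on an open set of problems for each $n\ge4$. Gu \cite{Gu} proved superlinear convergence of certain cyclic methods, for almost every initial point and with a cycle length that depends on $n$.

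Order $\sqrt\kappa$ iterations per digit can be reached when the step sizes are unrestricted, using Chebyshev nodes \cite{Young}, Leja points \cite{Reichel} or the arcsine distribution \cite{PZ,AP}. These schedules are not available to the PBB method. The BB interval is dictated by the previous gradient, may be very short, and need not contain the desired node or any eigenvalue. To our knowledge, no rule confined to the BB interval has been proved to need $o(\kappa)$ iterations per digit in the worst case.

Our contributions are the following.
\begin{itemize}
\item We give a deterministic rule for $m_k$ such that, for all $n$, $A$, $\x_0$ and $k$,
\begin{equation*}
\|\g_k\|\le(2\kappa)^{C}\exp\Big(-\frac{k}{480\,\kappa^{0.63}}\Big)\|\g_0\|,
\end{equation*}
where $C$ is an absolute constant. This is our main result, Theorem \ref{thm:main}. It lowers the exponent of $\kappa$ in the iteration count from $1$ to $0.63$. No bound of this form can have an exponent below $1/2$.
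\item We show that a new rule is necessary. For every constant $m_k$, and for the adaptive rule of \cite{Xu}, the factor $(\kappa-1)/(\kappa+1)$ is attained already when $n=2$ (Proposition \ref{prop:barrier}).
\item As a tool, we prove an explicit $R$-linear bound that is independent of $n$ and valid for every parameter sequence (Theorem \ref{thm:all}). It contains the main theorem of \cite{Xu}.
\end{itemize}

Section \ref{sec:pbb} recalls the PBB method. Section \ref{sec:all} treats arbitrary parameters and the existing rules. Section \ref{sec:rule} describes the new rule, and Section \ref{sec:fast} proves the accelerated rate. Section \ref{sec:end} lists open questions. Throughout, $\|\cdot\|$ is the Euclidean norm and $\log$ is the natural logarithm. For $S\subset\mathbb{R}$, $\Pi_S$ is the orthogonal projector onto the span of the eigenvectors of $A$ with eigenvalues in $S$.

\section{The PBB method}\label{sec:pbb}
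We abbreviate $u_k=\alpha_k^{BB1}$ and $v_k=\alpha_k^{BB2}$. For $k\ge1$ and $m_k\in[0,1]$, the PBB method \cite{Xu} takes $\alpha_k$ to be the minimizer over $\alpha>0$ of $\|\alpha^{m_k}\sss_{k-1}-\alpha^{m_k-1}\yy_{k-1}\|^2$. The stationarity condition can be written as
\begin{equation}\label{eq:pbb}
m_k\,\alpha(\alpha-u_k)=(1-m_k)\,u_k(v_k-\alpha).
\end{equation}
This equation has exactly one positive root. Comparing its two sides at $u_k$ and at $v_k$ shows that the root lies in $[u_k,v_k]$. Conversely, if $u_k<v_k$, then any given $\alpha_k\in[u_k,v_k]$ is the root for
\begin{equation}\label{eq:m}
m_k=\frac{u_k(v_k-\alpha_k)}{u_k(v_k-\alpha_k)+\alpha_k(\alpha_k-u_k)}\in[0,1].
\end{equation}
Choosing $m_k$ is therefore the same as choosing a point of the BB interval.

We always assume that $\alpha_0\in[a,b]$. The Cauchy step $\alpha_0=\g_0^{\T}A\g_0/\g_0^{\T}\g_0$ is one such choice. If some gradient vanishes, the method stops and all later gradients are defined to be zero.

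For $\g_k\ne\mathbf{0}$, define a probability measure on $[a,b]$ by $\nu_k(S)=\|\Pi_S\g_k\|^2/\|\g_k\|^2$. Since $\sss_{k-1}$ is a multiple of $\g_{k-1}$ and $\yy_{k-1}=A\sss_{k-1}$, we have
\begin{equation}\label{eq:moments}
\int\lambda\,d\nu_{k-1}=u_k,\qquad \int\lambda^2\,d\nu_{k-1}=u_kv_k,\qquad a\le u_k\le\alpha_k\le v_k\le b.
\end{equation}
From \eqref{eq:iteration} we also have
\begin{equation}\label{eq:rec}
\g_{k+1}=(I-\alpha_k^{-1}A)\g_k,\qquad \|\g_{k+1}\|\le\kappa\|\g_k\|.
\end{equation}

\section{Convergence analysis for arbitrary parameters}\label{sec:all}
The PBB method is nonmonotone, so we first bound how much a small gradient can grow again. As in \cite{Raydan,DL,LS}, the upper part of the spectrum is controlled by the lower part. Working with spectral intervals instead of single eigenvalues gives a constant that is polynomial in $\kappa$ and independent of $n$.

\begin{theorem}\label{thm:all}
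Let $r=\max\{1/2,\,1-1/\kappa\}$. For any parameters $m_k\in[0,1]$, the PBB method for \eqref{eq:problem} satisfies
\begin{equation*}
\|\g_k\|\le\kappa^{20}\,r^{k-j}\|\g_j\|\qquad\text{for all }k\ge j\ge0.
\end{equation*}
\end{theorem}
\begin{proof}
Since $\alpha_j\in[a,b]$, we may shift the index and assume that $j=0$. Put $F_k(\xi)=r^{-k}\|\Pi_{[a,\xi]}\g_k\|$. We prove by induction on $k$ that
\begin{equation}\label{eq:claim}
F_k(\xi)\le\kappa^4(\xi/a)^{16}\|\g_0\|\qquad\text{for all }\xi\ge a.
\end{equation}
The theorem is the case $\xi=b$.

The claim is clear for $k=0$. Suppose that it holds for all indices up to $k$. To prove it for $k+1$, we may assume that $\g_{k+1}\ne\mathbf{0}$ and $\xi\le b$. For $0\le l\le k$, let $d_l=\max\{1,\xi/\alpha_l\}\in[1,\kappa]$. For $\lambda\in[a,\xi]$ we have $1-d_l\le1-\lambda/\alpha_l\le r$. Hence \eqref{eq:rec} and $r\ge1/2$ give
\begin{equation}\label{eq:growth}
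F_{l+1}(\xi)\le\max\{1,2(d_l-1)\}\,F_l(\xi)\le d_l^2F_l(\xi).
\end{equation}
If $d_k\le3/2$, then $F_{k+1}(\xi)\le F_k(\xi)$ and we are done. If $d_{l-1}>d_l^2$ for all $1\le l\le k$, then $d_0\cdots d_k\le d_0^2\le\kappa^2$, and \eqref{eq:growth} gives $F_{k+1}(\xi)\le\kappa^4\|\g_0\|$.

In the remaining case, $d_k>3/2$ and there is a largest $i\in\{1,\dots,k\}$ with $d_{i-1}\le d_i^2$. Since $d_{l-1}>d_l^2$ for $i<l\le k$, we have
\begin{equation*}
d_i\ge d_k>3/2,\qquad \alpha_i=\xi/d_i,\qquad d_{i-1}d_i\cdots d_k\le d_i^4 .
\end{equation*}
By \eqref{eq:moments}, the mean of $\nu_{i-1}$ is at most $\alpha_i$. Markov's inequality gives $\nu_{i-1}([a,9\alpha_i/8])\ge1/9$, and therefore $F_{i-1}(\xi)\le3F_{i-1}(9\alpha_i/8)$. Using \eqref{eq:growth} and the induction hypothesis, we obtain
\begin{equation*}
F_{k+1}(\xi)\le3d_i^8\,F_{i-1}\Big(\frac{9\xi}{8d_i}\Big)\le3\Big(\frac98\Big)^{16}d_i^{-8}\,\kappa^4(\xi/a)^{16}\|\g_0\|.
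\end{equation*}
Finally, $3(9/8)^{16}d_i^{-8}\le3(27/32)^8<1$, which proves \eqref{eq:claim}.
\end{proof}

Theorem \ref{thm:all} guarantees one digit per $O(\kappa)$ iterations. The adaptive rule proposed in \cite{Xu} is
\begin{equation}\label{eq:xu}
m_k=\frac{\zeta_k^{\,q}}{u_k+\zeta_k^{\,q}},\qquad \zeta_k=\frac{(u_k/v_k)^2}{u_{k-1}/v_{k-1}},
\end{equation}
where $q$ is a fixed positive integer. The next proposition shows that this rule, like every constant rule, does no better in the worst case. For BB1 and BB2 the example is known \cite{LS,YY}.

\begin{proposition}\label{prop:barrier}
Suppose that $m_k\in[0,1]$ is a fixed continuous function of a fixed number of the most recent pairs $(u_i,v_i)$, $i\le k$, where pairs with $i<1$ are replaced by $(u_1,v_1)$. Let $\kappa>1$, $A=\operatorname{diag}(\kappa,1)$ and $\alpha_0=(\kappa+1)/2$. Then there is $\x_0\ne\x_*$ such that
\begin{equation*}
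\|\g_k\|=\Big(\frac{\kappa-1}{\kappa+1}\Big)^k\|\g_0\|\qquad\text{for all }k\ge0.
\end{equation*}
\end{proposition}
\begin{proof}
A gradient whose squared components have ratio $\epsilon>0$ produces the pair
\begin{equation*}
u(\epsilon)=\frac{\kappa\epsilon+1}{\epsilon+1},\qquad v(\epsilon)=\frac{\kappa^2\epsilon+1}{\kappa\epsilon+1}.
\end{equation*}
Let $\alpha(\epsilon)$ be the positive root of \eqref{eq:pbb} when all pairs used by the rule equal this one. The function $\alpha(\epsilon)$ is continuous and lies between $u(\epsilon)$ and $v(\epsilon)$. It therefore tends to $1$ as $\epsilon\to0$ and to $\kappa$ as $\epsilon\to\infty$, so $\alpha(\epsilon_*)=(\kappa+1)/2$ for some $\epsilon_*$.

Choose $\x_0$ so that $\g_0=(\sqrt{\epsilon_*},1)^{\T}$. A step with $\alpha_k=(\kappa+1)/2$ multiplies the two components by $\mp(\kappa-1)/(\kappa+1)$ and preserves the ratio $\epsilon_*$. By induction, every step is of this kind.
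\end{proof}

\section{Selecting $m_k$ by a Leja-type scheme}\label{sec:rule}
In Richardson iteration with Leja points \cite{Reichel}, the next $\alpha_k$ is placed where the current residual polynomial is largest in modulus. We adapt this idea in three ways. We replace the polynomial by a table of upper bounds that is capped by $\|\g_k\|$. We maximize the table only over a neighborhood of the BB interval. Then we project the maximizer onto the BB interval, as the truncated cyclic scheme of \cite{DHL} does with the previous step size.

\subsection{The algorithm}
Fix the constants
\begin{equation*}
\rho=1.001,\qquad\eta=0.283.
\end{equation*}
For $j\in\mathbb{Z}$, let $z_j=\rho^{\,j}$ and define the bin $B_j=[z_j,z_{j+1})$. For $t\ge0$, put
\begin{equation}\label{eq:chi}
\chi(t)=\max\{1-t,\ \rho t-1\}\ge\frac{\rho-1}{\rho+1}=\frac1{2001}.
\end{equation}
Then $|1-\lambda/\alpha|\le\chi(z_j/\alpha)$ for all $\lambda\in B_j$ and $\alpha>0$. The table is defined by
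\begin{equation}\label{eq:table}
P_0(j)=\|\g_0\|,\qquad P_{k+1}(j)=\min\big\{\|\g_{k+1}\|,\ \chi(z_j/\alpha_k)P_k(j)\big\}.
\end{equation}
By \eqref{eq:rec} and induction,
\begin{equation}\label{eq:sandwich}
\|\Pi_{B_j}\g_k\|\le P_k(j)\le\|\g_k\|,
\end{equation}
and $P_k(j)>0$ whenever $\g_k\ne\mathbf{0}$. For $0<u\le v$, let
\begin{equation*}
J(u,v)=\Big\{j\in\mathbb{Z}:\ \frac{\eta u}{\rho}<z_j\le\frac{v}{1-\eta}\Big\}.
\end{equation*}
This finite set indexes the bins that meet $[\eta u,\,v/(1-\eta)]$. Given $\tau\in(0,1]$, we call $\alpha_k\in[u_k,v_k]$ \emph{acceptable} if
\begin{equation}\label{eq:test}
\max_{j\in J(\alpha_k,\alpha_k)}P_k(j)\ \ge\ \tau\max_{j\in J(u_k,v_k)}P_k(j).
\end{equation}
An acceptable value is always given by
\begin{equation}\label{eq:leja}
j_k\in\operatorname*{arg\,max}_{j\in J(u_k,v_k)}P_k(j),\qquad \alpha_k=\min\{\max\{z_{j_k},u_k\},v_k\}.
\end{equation}
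Indeed, $j_k\in J(\alpha_k,\alpha_k)$ in each of the three cases $z_{j_k}<u_k$, $z_{j_k}\in[u_k,v_k]$ and $z_{j_k}>v_k$.

One may use \eqref{eq:leja} at every iteration, in which case \eqref{eq:test} holds with $\tau=1$. This is the rule referred to in the introduction. More generally, Algorithm \ref{alg} keeps any preferred parameter whenever it is acceptable.

\medskip
\begin{algorithm}[H]
\SetAlgoLined
\KwData{$\x_0$, $\alpha_0$ (for example the Cauchy step), $\tau\in(0,1]$.}
set $k=0$ and $P_0(j)=\|\g_0\|$ for all $j$\;
\While{$\g_k\ne\mathbf{0}$}{
\If{$k\ge1$}{
choose any trial $m_k\in[0,1]$, for example by \eqref{eq:xu}, and compute $\alpha_k$ from \eqref{eq:pbb}\;
\If{\eqref{eq:test} fails}{replace $\alpha_k$ by \eqref{eq:leja} and $m_k$ by \eqref{eq:m}\;}
}
compute $\x_{k+1}$ by \eqref{eq:iteration} and $P_{k+1}$ by \eqref{eq:table}, and set $k=k+1$\;
}
\caption{PBB method with a Leja-type safeguard}\label{alg}
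\end{algorithm}

\begin{remark}
The algorithm evaluates one gradient per iteration. Apart from computing $\|\g_k\|$, all work added to the PBB method is scalar. Only entries with $a/4<z_j<2b$ are ever read, and there are $O(\log(2\kappa))$ of them. The values $a$ and $b$ are not needed, because an entry can be computed when first read from the stored scalars $\alpha_i$ and $\|\g_i\|$. If crude bounds $\alpha_{\min}\le a$ and $\alpha_{\max}\ge b$ are available, one can instead store $O(\log(2\alpha_{\max}/\alpha_{\min}))$ entries and no history. The iterates are the same in both cases.
\end{remark}

\subsection{A property of acceptable steps}
The BB interval may contain no eigenvalue. The enlarged interval $[\eta u_k,v_k/(1-\eta)]$, however, always carries a definite share of $\g_{k-1}$. As a result, every acceptable $\alpha_k$ is within a fixed ratio of a point where the table is almost maximal on a logarithmic scale.

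\begin{lemma}\label{lem:near}
Let $\Delta=28\log(2\kappa/\tau)$. In Algorithm \ref{alg}, suppose that $k\ge1$ and $\g_{k+1}\ne\mathbf{0}$. Then there is $j\in J(\alpha_k,\alpha_k)$ such that
\begin{equation*}
P_{k+1}(j)\ge e^{-\Delta}\|\g_{k+1}\|.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\lambda_-=\eta u_k$ and $\lambda_+=v_k/(1-\eta)$. By \eqref{eq:moments},
\begin{equation*}
\int(\lambda-\lambda_-)(\lambda_+-\lambda)\,d\nu_{k-1}=-u_kv_k+(\lambda_-+\lambda_+)u_k-\lambda_-\lambda_+=\eta u_k^2 .
\end{equation*}
The integrand is negative outside $[\lambda_-,\lambda_+]$ and at most $\lambda_+^2/4$ inside. Thus
\begin{equation*}
\nu_{k-1}([\lambda_-,\lambda_+])\ge4\eta(1-\eta)^2\,\frac{u_k^2}{v_k^2}\ge\frac1{2\kappa^2}.
\end{equation*}
At most $2+\log\kappa/\log\rho\le1001\kappa$ bins meet $[a,b]$. Hence some $i\in J(u_k,v_k)$ satisfies $\nu_{k-1}(B_i)\ge1/(2002\kappa^3)$. Write $\bar P_l(j)=P_l(j)/\|\g_l\|\in(0,1]$. By \eqref{eq:sandwich},
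\begin{equation*}
\bar P_{k-1}(i)\ge\frac1{45\,\kappa^{3/2}}.
\end{equation*}
For every $j$ and every $l\le k$, \eqref{eq:rec}, \eqref{eq:chi} and \eqref{eq:table} give $\bar P_{l+1}(j)\ge\bar P_l(j)/(2001\kappa)$. By \eqref{eq:test}, some $j\in J(\alpha_k,\alpha_k)$ satisfies $\bar P_k(j)\ge\tau\bar P_k(i)$. For this $j$,
\begin{equation*}
\bar P_{k+1}(j)\ge\frac{\tau\,\bar P_{k-1}(i)}{(2001\kappa)^2}\ge\frac{\tau}{45\cdot2001^2\,\kappa^{7/2}}\ge e^{-\Delta},
\end{equation*}
because $45\cdot2001^2<2^{28}$.
\end{proof}

\section{Accelerated convergence}\label{sec:fast}
In this section, $(\gamma,\sigma,c)$ denotes either of the two triples
\begin{equation}\label{eq:triples}
\Big(0.63,\ \frac1{200},\ \frac1{480}\Big),\qquad\Big(\frac23,\ \frac1{10},\ \frac1{26}\Big),
\end{equation}
and $\beta=1-\gamma$. The first has the better exponent and the second has the better constant. The algorithm does not depend on this choice.

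Let $h$ be a Lipschitz function on $[0,\infty)$ with $h(0)=0$ and $h'(t)=O(1/t)$ as $t\to\infty$. Define
\begin{equation*}
\I(h)=\gamma\beta\int_0^\infty h(t)\,t^{-1-\gamma}\,dt=\beta\int_0^\infty h'(t)\,t^{-\gamma}\,dt,
\end{equation*}
where the second form follows by integration by parts. The functional $\I$ is linear and preserves order. It satisfies
\begin{equation}\label{eq:Iprop}
\I\big(h(\cdot/\alpha)\big)=\alpha^{-\gamma}\I(h),\qquad \I(\min\{t,1\})=1,\qquad \I(\log(1+t))\le\beta\Big(\frac1\beta+\frac1\gamma\Big)\le2.
\end{equation}
The weight $t^{-1-\gamma}$ is borrowed from the theory of entire functions of order less than one. It is suggested by the classical formula $\int_0^\infty\log|1-t|\,t^{-1-\gamma}dt=(\pi/\gamma)\cot\pi\gamma$, whose value is negative for $1/2<\gamma<1$.

\subsection{An interpolation inequality}
Let $\ell=\log\chi$ and $\bar t=2/(1+\rho)$. On $[0,\bar t\,]$, the function $\ell(t)=\log(1-t)$ is concave and decreasing. On $[\bar t,\infty)$, the function $\ell(t)=\log(\rho t-1)$ is concave and increasing. For a finite nonempty set $E\subset(0,\infty)$, let $\ell_E$ be the piecewise linear interpolant of $\ell$ at the nodes $\{0\}\cup E$, continued as a constant beyond $\max E$. Put
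\begin{equation*}
t_1=0.282,\qquad t_2=\frac1{0.716\,\rho}=1.39525\ldots
\end{equation*}
A single node in $[t_1,t_2]$ makes $\I(\ell_E)$ negative, wherever the other nodes lie.

\begin{lemma}\label{lem:interp}
If $E\cap[t_1,t_2]\ne\emptyset$, then $\I(\ell_E)\le-\sigma$.
\end{lemma}
\begin{proof}
Fix $t_0\in E\cap[t_1,t_2]$. For $p>0$ and $0<w<1$, write $S_p(w)=\sum_{i\ge0}w^i/(i+p)$. For every $N\ge1$,
\begin{equation}\label{eq:series}
0\le S_p(w)-\sum_{i=0}^{N-1}\frac{w^i}{i+p}\le\frac{w^N}{(N+p)(1-w)}.
\end{equation}
Let $s=7/18$ and $y=1+1/s=25/7$. Table \ref{tab} lists the numerical bounds that we need. They follow from \eqref{eq:series} with the stated values of $N$.

\begin{table}[h!]
\centering
\caption{Bounds used in the proof of Lemma \ref{lem:interp}.}\label{tab}
\begin{tabular}{lccc}
\toprule
Quantity & $N$ & $\gamma=0.63$ & $\gamma=2/3$\\
\midrule
$\beta\,t_1^{\beta}S_\beta(t_1)$ & $4$ & $\ge0.6830$ & $\ge0.7109$\\
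$s\,(y^\beta-t_1^\beta)$ & -- & $\le0.3794$ & $\le0.3395$\\
$\beta\,y^{-\gamma}S_\gamma(1/y)$ & $4$ & $\le0.2982$ & $\le0.2433$\\
$\beta\,S_\gamma(0.716)$ & $8$ & $\le0.9154$ & $\le0.7908$\\
\bottomrule
\end{tabular}
\end{table}

\emph{Case 1: $t_1\le t_0\le\bar t$.} Define a continuous function $h_1$ by $h_1(0)=0$ and
\begin{equation*}
h_1'(t)=\begin{cases}-1/(1-t),&0<t<t_1,\\ s,&t_1<t<y,\\ 1/(t-1),&t>y.\end{cases}
\end{equation*}
Then $h_1=\ell$ on $[0,t_1]$, and $h_1$ is concave and increasing on $[t_1,\infty)$.

We check that $\ell\le h_1$ everywhere. On $[t_1,\bar t\,]$ this holds because $\ell$ decreases. On $[\bar t,y]$, the inequality $\log w\le w-1$ with $w=s(t-1/\rho)$ gives $\ell(t)\le\log(\rho/s)+s(t-1/\rho)-1$. Therefore
\begin{equation*}
h_1(t)-\ell(t)\ge1+\log\frac{s(1-t_1)}{\rho}+s\Big(\frac1\rho-t_1\Big)>1-1.2768+0.2788>0.
\end{equation*}
For $t>y$ we have $\ell'(t)=1/(t-1/\rho)\le h_1'(t)$, so the inequality persists.

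On $[0,t_0]$, concavity of $\ell$ gives $\ell_E\le\ell\le h_1$. On $[t_0,\infty)$, the function $h_1$ is concave and increasing and dominates $\ell$ at the nodes, so again $\ell_E\le h_1$. Expanding $1/(1-t)$ and $1/(t-1)$ in geometric series, we get
\begin{equation*}
\I(\ell_E)\le\I(h_1)=-\beta\,t_1^\beta S_\beta(t_1)+s(y^\beta-t_1^\beta)+\beta\,y^{-\gamma}S_\gamma(1/y).
\end{equation*}
By Table \ref{tab}, this is at most $-0.0054$ for $\gamma=0.63$ and at most $-0.128$ for $\gamma=2/3$.

\emph{Case 2: $\bar t\le t_0\le t_2$.} Note that $\ell(t_2)=\log(71/179)\in(-0.9248,-0.9247)$. Define $h_2(t)=t\,\ell(t_2)/t_2$ on $[0,t_2]$ and $h_2=\ell$ on $[t_2,\infty)$. On $[0,\bar t\,]$ we have $\ell(t)\le-t\le h_2(t)$. On $[\bar t,t_2]$ we have $\ell(t)\le\ell(t_2)\le h_2(t)$. Hence $\ell\le h_2$ everywhere.

On $[0,t_0]$ the function $h_2$ is linear, so $\ell_E\le h_2$. On $[t_0,\infty)$ the function $\ell$ is concave and increasing, so $\ell_E\le\ell\le h_2$. Since $1/(\rho t_2)=0.716$,
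\begin{equation*}
\I(\ell_E)\le\I(h_2)=t_2^{-\gamma}\big(\ell(t_2)+\beta\,S_\gamma(0.716)\big).
\end{equation*}
We have $t_2^{-\gamma}>0.8$ for both values of $\gamma$. By Table \ref{tab}, the right-hand side is at most $-0.0074$ for $\gamma=0.63$ and at most $-0.107$ for $\gamma=2/3$.
\end{proof}

\subsection{A concave envelope of the table}
Consider a run of Algorithm \ref{alg}, and fix $K\ge1$ with $\g_K\ne\mathbf{0}$. For $1\le k\le K$, put
\begin{equation*}
G=\min_{1\le i\le K}\|\g_i\|>0,\qquad L_k=\log\frac{\|\g_k\|}{G}\ge0.
\end{equation*}
With $\Delta$ as in Lemma \ref{lem:near}, set
\begin{equation*}
\delta=10^{-4},\qquad M=\frac{100\,\Delta}{\delta^2},\qquad \psi(\lambda)=M\log\Big(1+\frac\lambda a\Big),\qquad Z=\{j:\ a/4\le z_j\le2b\}.
\end{equation*}
For $1\le k\le K$, let $\varphi_k$ be the smallest nondecreasing concave function on $[0,\infty)$ such that $\varphi_k(0)\ge0$ and
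\begin{equation}\label{eq:envelope}
\varphi_k(z_j)\ge\log\frac{P_k(j)}{G}+\psi(z_j)\qquad\text{for all }j\in Z.
\end{equation}
These objects are used only in the analysis.

The region under the graph of $\varphi_k$ is a polyhedron. It is the convex hull of the origin and the finitely many data points in \eqref{eq:envelope}, plus the cone generated by $(1,0)$ and $(0,-1)$. Its vertices are among those points. Thus $\varphi_k$ is nonnegative, piecewise linear and eventually constant, with $\varphi_k(0)=0$. We call a point of $(0,\infty)$ where its slope changes a \emph{breakpoint}. Every breakpoint is a point $z_j$ at which \eqref{eq:envelope} holds with equality.

We also have
\begin{equation}\label{eq:ceiling}
\varphi_k(\lambda)\le L_k\min\{4\lambda/a,\,1\}+\psi(\lambda)\qquad\text{for all }\lambda\ge0.
\end{equation}
Indeed, the right-hand side is nondecreasing, concave and zero at the origin, and it satisfies \eqref{eq:envelope} because $P_k(j)\le\|\g_k\|$.

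The strictly concave term $\psi$ forces a breakpoint near every almost maximal entry of the table.

\begin{lemma}\label{lem:break}
For $1\le k<K$, the function $\varphi_{k+1}$ has a breakpoint in $[t_1\alpha_k,\,t_2\alpha_k]$.
\end{lemma}
\begin{proof}
Take $j$ from Lemma \ref{lem:near} and write $z=z_j$. Then $\eta/\rho<z/\alpha_k\le1/(1-\eta)$. In particular $j\in Z$, and \eqref{eq:envelope} gives
\begin{equation}\label{eq:high}
\varphi_{k+1}(z)\ge L_{k+1}+\psi(z)-\Delta.
\end{equation}
Suppose that $\varphi_{k+1}$ is affine on $[(1-\delta)z,(1+\delta)z]$. Using \eqref{eq:ceiling} at the two endpoints, and then $z/(a+z)\ge1/5$, we obtain
\begin{align*}
\varphi_{k+1}(z)&\le L_{k+1}+\tfrac12\psi((1-\delta)z)+\tfrac12\psi((1+\delta)z)\\
&=L_{k+1}+\psi(z)+\frac M2\log\Big(1-\frac{\delta^2z^2}{(a+z)^2}\Big)\\
&\le L_{k+1}+\psi(z)-\frac{M\delta^2}{50}=L_{k+1}+\psi(z)-2\Delta.
\end{align*}
This contradicts \eqref{eq:high}, so the interval contains a breakpoint. The interval lies in $[t_1\alpha_k,t_2\alpha_k]$, because $(1-\delta)\eta/\rho>0.2826$ and $(1+\delta)/(1-\eta)<1.3949$.
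\end{proof}

Although $\|\g_k\|$ is not monotone, the quantity $\I(\varphi_k)$ decreases at every step.

\begin{lemma}\label{lem:descent}
For $1\le k<K$, we have $\I(\varphi_{k+1})\le\I(\varphi_k)-\sigma\alpha_k^{-\gamma}$.
\end{lemma}
\begin{proof}
Let $D=\varphi_{k+1}-\varphi_k$, and let $E$ be the set of ratios $z/\alpha_k$, where $z$ runs over the breakpoints of $\varphi_{k+1}$. At such a breakpoint $z_j$, \eqref{eq:table} and \eqref{eq:envelope} give
\begin{equation*}
\varphi_{k+1}(z_j)=\log\frac{P_{k+1}(j)}{G}+\psi(z_j)\le\ell(z_j/\alpha_k)+\log\frac{P_k(j)}{G}+\psi(z_j)\le\ell(z_j/\alpha_k)+\varphi_k(z_j).
\end{equation*}
Thus $D(\lambda)\le\ell(\lambda/\alpha_k)$ at every breakpoint of $\varphi_{k+1}$, and also at $\lambda=0$.

Between two consecutive such points, $\varphi_{k+1}$ is affine and $\varphi_k$ is concave, so $D$ is convex. Beyond the last breakpoint, $\varphi_{k+1}$ is constant and $\varphi_k$ is nondecreasing, so $D$ is nonincreasing. It follows that
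\begin{equation*}
D(\lambda)\le\ell_E(\lambda/\alpha_k)\qquad\text{for all }\lambda\ge0.
\end{equation*}
By Lemma \ref{lem:break}, $E$ meets $[t_1,t_2]$. Lemma \ref{lem:interp} and \eqref{eq:Iprop} now give $\I(D)\le\alpha_k^{-\gamma}\I(\ell_E)\le-\sigma\alpha_k^{-\gamma}$.
\end{proof}

\subsection{The convergence rate}
\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $n\ge1$, let $A\in\mathbb{R}^{n\times n}$ be symmetric positive definite, and let $\x_0\in\mathbb{R}^n$, $\alpha_0\in[a,b]$ and $\tau\in(0,1]$. For any trial parameters, Algorithm \ref{alg} applied to \eqref{eq:problem} satisfies
\begin{equation}\label{eq:main}
\|\g_k\|\le\Big(\frac{2\kappa}{\tau}\Big)^{C}\exp\Big(-\frac{k}{\min\{480\,\kappa^{0.63},\ 26\,\kappa^{2/3}\}}\Big)\|\g_0\|\qquad\text{for all }k\ge0.
\end{equation}
In particular, for $\varepsilon\in(0,1)$, we have $\|\g_k\|\le\varepsilon\|\g_0\|$ whenever
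\begin{equation*}
k\ge480\,\kappa^{0.63}\Big(\log\frac1\varepsilon+C\log\frac{2\kappa}{\tau}\Big).
\end{equation*}
\end{theorem}
\begin{proof}
It suffices to consider an index $K\ge1$ with $\g_K\ne\mathbf{0}$. Take either triple in \eqref{eq:triples}. Sum the inequality of Lemma \ref{lem:descent} over $1\le k<K$, and use $\alpha_k\le b$ and $\I(\varphi_K)\ge0$. Together with \eqref{eq:ceiling} and \eqref{eq:Iprop}, this gives
\begin{equation*}
(K-1)\,\sigma\,b^{-\gamma}\le\I(\varphi_1)\le a^{-\gamma}\big(4^\gamma L_1+2M\big).
\end{equation*}
Since $2<4^{0.63}<2.4$ and $2<4^{2/3}<2.6$, we have $4^{-\gamma}\sigma\ge c$ and
\begin{equation*}
L_1\ge c\,(K-1)\kappa^{-\gamma}-M\ge c\,K\kappa^{-\gamma}-M-1.
\end{equation*}
The minimum $G=e^{-L_1}\|\g_1\|$ is attained at an index not exceeding $K$. By Theorem \ref{thm:all} and \eqref{eq:rec},
\begin{equation*}
\|\g_K\|\le\kappa^{20}G\le\kappa^{21}e^{M+1}\exp\big(-c\,K\kappa^{-\gamma}\big)\|\g_0\|.
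\end{equation*}
Finally, $M=28\cdot10^{10}\log(2\kappa/\tau)$, so $\kappa^{21}e^{M+1}\le(2\kappa/\tau)^C$ with $C=3\cdot10^{11}$. The estimate holds for both triples, which proves \eqref{eq:main}.
\end{proof}

\begin{remark}
The value of $C$ given by the proof is very large, so the theorem is a statement about the order in $\kappa$ rather than a practical iteration count. The constant $C$ does not affect the $R$-linear factor:
\begin{equation*}
\limsup_{k\to\infty}\|\g_k\|^{1/k}\le\exp\Big(-\frac1{\min\{480\,\kappa^{0.63},\ 26\,\kappa^{2/3}\}}\Big).
\end{equation*}
For $\kappa\ge1.5\cdot10^5$, this is smaller than the sharp worst-case factor $(\kappa-1)/(\kappa+1)$ of BB1 and BB2 \cite{YY}. The proofs of Theorems \ref{thm:all} and \ref{thm:main} use only spectral projectors and the endpoints of the spectrum. They therefore also apply to bounded, self-adjoint, uniformly positive operators on a Hilbert space.
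\end{remark}

\begin{remark}\label{rem:lower}
The classical Chebyshev argument shows that the exponent cannot be lowered below $1/2$. Given $\kappa>1$ and $k\ge1$, let $A$ be diagonal, with eigenvalues at the $k+1$ extremal points of the Chebyshev polynomial $T_k$ transplanted to $[1,\kappa]$. Let $\g_0$ be the vector of ones. Any method \eqref{eq:iteration} gives $\g_k=p(A)\g_0$ with $\deg p\le k$ and $p(0)=1$. By alternation, $|p|\ge1/T_k\big(\frac{\kappa+1}{\kappa-1}\big)$ at one of the eigenvalues. Hence
\begin{equation*}
\|\g_k\|\ge\frac1{\sqrt{k+1}}\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^k\|\g_0\|.
\end{equation*}
\end{remark}

\section{Concluding remarks}\label{sec:end}
The freedom to interpolate between the two BB step sizes changes the order of the worst-case complexity. Constant parameters and the rule \eqref{eq:xu} need order $\kappa$ iterations per digit. With the safeguard \eqref{eq:test}, the PBB method needs $O(\kappa^{0.63})$, in every dimension and from every initial point.

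By Theorem \ref{thm:main} and Remark \ref{rem:lower}, the best exponent attainable within the BB interval lies between $1/2$ and $0.63$. We have not determined it. In our proof, the gap arises because $\alpha_k$ is only known to be within a fixed ratio of an almost maximal entry of the table. Our analysis is also restricted to quadratic functions and exact arithmetic, and we have not tested the method numerically. Its practical performance with a coarser table, and its extension to nonquadratic problems, remain to be studied.

\begin{thebibliography}{99}
\bibitem{AP} J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. Preprint, 2024.
\bibitem{AK} B. Azmi and K. Kunisch. Analysis of the Barzilai-Borwein step-sizes for problems in Hilbert spaces. \emph{J. Optim. Theory Appl.}, 185:819--844, 2020.
\bibitem{BB} J. Barzilai and J. M. Borwein. Two-point step size gradient methods. \emph{IMA J. Numer. Anal.}, 8:141--148, 1988.
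\bibitem{DHL} Y.-H. Dai, Y. Huang, and X.-W. Liu. A family of spectral gradient methods for optimization. \emph{Comput. Optim. Appl.}, 74:43--65, 2019.
\bibitem{DL} Y.-H. Dai and L.-Z. Liao. $R$-linear convergence of the Barzilai and Borwein gradient method. \emph{IMA J. Numer. Anal.}, 22:1--10, 2002.
\bibitem{Gu} R. Gu. Superlinear convergence of cyclic gradient methods with historical Ritz step sizes. arXiv:2610.32705, 2026.
\bibitem{LJH} D. Li, X. Jiang, and M. Hong. Barzilai-Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$. arXiv:2607.21579, 2026.
\bibitem{LS} D. Li and R. Sun. On a faster $R$-linear convergence rate of the Barzilai-Borwein method. arXiv:2101.00205, 2021.
\bibitem{LZX} S. Li, T. Zhang, and Y. Xia. A family of Barzilai-Borwein steplengths from the viewpoint of scaled total least squares. arXiv:2212.05658, 2022.
\bibitem{LH} X. Li and Y. Huang. A note on $R$-linear convergence of nonmonotone gradient methods. \emph{J. Oper. Res. Soc. China}, published online, 2023.
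\bibitem{PZ} L. Pronzato and A. Zhigljavsky. Gradient algorithms for quadratic optimization with fast convergence rates. \emph{Comput. Optim. Appl.}, 50:597--617, 2011.
\bibitem{Raydan} M. Raydan. On the Barzilai and Borwein choice of steplength for the gradient method. \emph{IMA J. Numer. Anal.}, 13:321--326, 1993.
\bibitem{Reichel} L. Reichel. The application of Leja points to Richardson iteration and polynomial preconditioning. \emph{Linear Algebra Appl.}, 154--156:389--414, 1991.
\bibitem{Xu} X. Xu. A parameterized Barzilai-Borwein method via interpolated least squares. arXiv:2411.03899, 2024.
\bibitem{YY} S. Yang and Y.-X. Yuan. The sharp worst-case asymptotic rate of the Barzilai--Borwein method in $\mathbb{R}^d$ and Hilbert spaces. arXiv:2608.07839, 2026.
\bibitem{Young} D. Young. On Richardson's method for solving linear systems with positive definite matrices. \emph{J. Math. and Phys.}, 32:243--255, 1953.
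\bibitem{ZGD} B. Zhou, L. Gao, and Y.-H. Dai. Gradient methods with adaptive step-sizes. \emph{Comput. Optim. Appl.}, 35:69--86, 2006.
\end{thebibliography}

\end{document}
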